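\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\acc}{\mathsf{accept}}

\title{Replay Buffers Cannot Be Compressed:\\ A Sharp Memory Threshold for Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning agents often keep a replay buffer that is far larger than the model they train. We prove that this can be unavoidable. Consider environments with deterministic transitions, random rewards, $A$ actions, and an optimal action-value function that is linear in $d$ known features. For every fixed $A\ge2$, the buffer capacity needed for polynomial sample complexity is $d^A$, up to logarithmic factors. An agent that keeps only $d^{A-\delta}$ bits between episodes needs $2^{d^{\Omega(1)}}$ episodes to reach constant accuracy, however it explores and whatever it stores. With three actions, this rules out every first-order and second-order streaming method. The environments that defeat these agents are solved in polynomial time by a simple agent with a large enough buffer.
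\end{abstract}

\section{Introduction}

A replay buffer (RB) stores transitions so that a reinforcement learning (RL) agent can learn from them again \citep{lin92,mnih15}. Its capacity $N$ strongly affects performance and is chosen by experiment \citep{zhang17,fedus20}. \citet{dicastro22} treated the RB as a filter acting on a stochastic process. They computed how it reduces auto-correlation, and studied the convergence of an RB-based actor critic for each fixed $N$. Analyses of this kind concern particular algorithms that have a buffer. They leave open how large the buffer must be, and whether a better algorithm could do without it.

In several settings one can do without it. In tabular problems, nearly optimal sample complexity is possible with little more memory than the value table \citep{chen26}. In linear policy evaluation, least-squares temporal difference (TD) learning reduces all past data to a $d\times d$ linear system \citep{bradtke96}. In low-rank problems, a short list of past policies can replace the data \citep{zanette22}. Streaming deep RL has also become competitive in experiments \citep{elsayed24}. These results suggest that a summary of about the size of the model, or of its square, might always suffice.

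We show that it does not. Our setting is episodic RL with deterministic transitions and a linearly realizable optimal action-value function. The agent chooses its own actions, knows the features, and has unlimited computation. We restrict only what it carries from one episode to the next.

The obstacle is the maximum in the Bellman equation. A transition tells the agent that one of $A$ linear equations holds, without saying which. At most $d$ linear equations can be independent, but about $d^A$ such disjunctions can be. We build environments in which the agent must respect old disjunctions in order to be shown new ones. Whatever it forgets has to be found again recursively, at exponential cost.

The contributions of this paper are the following.
\begin{enumerate}
\item We give a search problem in which a learner that stores all its counterexamples needs about $K$ queries, while every learner with $K$ bits of memory needs exponentially many (Theorem~\ref{thm:lock}).
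\item We embed this problem in RL with about $K^{1/A}$ features. Agents with $d^{A-\delta}$ bits then need exponentially many episodes (Theorem~\ref{thm:lower}). On these environments the necessary memory is nearly proportional to the sample complexity itself. The bound also holds with a simulator, so it is not caused by temporal correlation.
\item We determine the critical capacity. A buffer of $O(d^A\log d)$ transitions gives polynomial sample complexity, and a buffer of $d^A/\mathrm{polylog}(d)$ transitions does not, under any rule for insertion, eviction and sampling (Corollary~\ref{cor:threshold}). The upper bound adapts an argument of \citet{weisz21,weisz22}. The lower bound is our main result.
\end{enumerate}

Section~\ref{sec:setup} defines the search problem and Section~\ref{sec:lock} gives its hard instance. Section~\ref{sec:rl} carries the result over to RL and states the main theorems. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusions} concludes. All proofs are in the appendices.

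\section{Setup for Memory Analysis}
\label{sec:setup}

Logarithms are in base $2$ unless written $\ln$, and $[n]=\{1,\dots,n\}$. A \emph{word} is an element of $\{0,1\}^n$. We write $y_S$ for the restriction of a word $y$ to $S\subseteq[n]$, and $|x-y|$ for Hamming distance.

\subsection{The Counterexample Game}

Let $\cS$ be a public family of nonempty subsets of $[n]$, called \emph{scopes}, each of size at most $w$.

\begin{definition}[Instance]
An instance is a map $\cO:\{0,1\}^n\to\cS\cup\{\acc\}$ such that
\begin{equation}
\label{eq:sound}
\cO(y)=S\in\cS \ \text{ and }\ \cO(x)=\acc \quad\Longrightarrow\quad x_S\ne y_S .
\end{equation}
The accepted words are the \emph{solutions}.
\end{definition}

A learner submits words $y$, receives $\cO(y)$, and \emph{wins} if it submits a solution. Each rejection is a counterexample: it shows a short pattern that no solution contains.

\subsection{Memory-Bounded Learners}

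A \emph{$K$-bit learner} is in one of at most $2^K$ states before each query. Its query is an arbitrary function of its state and the time. Its next state is an arbitrary function of these and the answer. It may also read a random string that is independent of the instance and does not count as memory.

\section{Memory Properties of a Combination Lock}
\label{sec:lock}

This section builds a random instance that is easy with enough memory and very hard with slightly less. It is a combination lock with $L$ digits that reports the \emph{last} wrong digit. To learn anything about a digit, the learner must first get all later digits right, and which later digits are right depends on the earlier ones.

\subsection{Lock Structure}

Let $L\ge10$, and let $K$ be a power of two with $L\le K\le2^{L-1}$. Set
\[
\mu=\lceil\log(2^{40}L^2)\rceil,\qquad \nu=\lceil\log(16LK)\rceil,\qquad \lambda=4L^2\mu .
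\]
A \emph{digit} is an element of $\{0,1\}^\mu$ and a \emph{register} is an element of $\{0,1\}^\nu$. An \emph{edge} is a tuple $(\ell,j,b,z)$ consisting of a level $\ell\in[L]$, an index $j\in[\lambda]$, a register $b$ and a digit $z$.

Let $f$ be a public map from edges to registers, to be chosen in Lemma~\ref{lem:expansion}. A \emph{prefix} is a sequence of at most $L$ digits. For a prefix $u$ of length $\ell-1$ and a digit $z$, define recursively
\[
h_j(\emptyset)=0,\qquad e_j(uz)=(\ell,j,h_j(u),z),\qquad h_j(uz)=f(e_j(uz)).
\]
Thus each prefix of length $\ell\ge1$ has $\lambda$ edges, all of level $\ell$.

The secret is a set of \emph{blocked} edges. Each edge is blocked independently with probability $p=16/\lambda$. A prefix is \emph{free} if none of its $\lambda$ edges is blocked.

A word consists of digits $z_\ell$ and registers $b_{\ell,j}$ for $\ell\in[L]$ and $j\in[\lambda]$, so $n=L(\mu+\lambda\nu)$. Let $S_{\ell,j}$ be the set of positions that hold $z_\ell$ and $b_{\ell,j}$. The oracle answers as follows, breaking ties in a fixed order.
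\begin{enumerate}
\item If some $b_{1,j}\ne0$, return $S_{1,j}$. Otherwise, if a bit of some $b_{\ell+1,j}$ differs from the same bit of $f(\ell,j,b_{\ell,j},z_\ell)$, return $S_{\ell,j}$ together with the position of that bit.
\item Otherwise $(\ell,j,b_{\ell,j},z_\ell)=e_j(z_1\cdots z_\ell)$ for all $\ell,j$. Examine these edges in the order $\ell=L,\dots,1$, and within a level in the order $j=1,\dots,\lambda$. At the first blocked edge, stop and return $S_{\ell,j}$.
\item If no edge is blocked, accept.
\end{enumerate}
A word that agrees with the query on the returned scope has the same defect, so \eqref{eq:sound} holds. There are at most $L\lambda(\nu+1)\le2n$ scopes, and $w=\mu+\nu+1$.

\subsection{Expansion and Solvability}

The first lemma says that up to $K$ prefixes share few edges. At that scale the lock resembles a tree with independent obstacles.

\begin{lemma}[Expansion]
\label{lem:expansion}
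There is a map $f$ such that, for all $\ell\in[L]$ and $k\le K$, any $k$ distinct prefixes of length $\ell$ have at least $\lambda k/2$ distinct edges.
\end{lemma}

Lemma~\ref{lem:expansion} is proved in Appendix~\ref{app:expansion}. We fix such a map. The total number of edges is only $K\cdot\mathrm{poly}(L)$, so a learner that remembers them all is fast. Call the lock \emph{regular} if every prefix of length less than $L$ has a free one-digit extension.

\begin{lemma}[Solvability]
\label{lem:solvable}
The lock is regular with probability at least $0.999$. A learner that stores its counterexamples wins on every regular lock within $L\lambda2^{\mu+\nu}+1$ queries, in time polynomial in $K$ and $L$.
\end{lemma}

The proof is in Appendix~\ref{app:solvable}.

\subsection{The Cost of Forgetting}

\begin{theorem}[Memory lower bound for the lock]
\label{thm:lock}
A $K$-bit learner that makes fewer than $2^{L-1}$ queries wins with probability at most $0.02$. The same bound holds for a learner with unlimited memory that makes fewer than $K$ queries.
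\end{theorem}

The proof is in Appendix~\ref{app:lock}. Its main step concerns an arbitrary time interval. To get $K$ different prefixes of length $\ell$ past the oracle during the interval, the learner must try $2K$ of them, because the $K$ bits it held at the start cannot tell it which to choose. Each try requires getting a different prefix of length $\ell+1$ past the oracle. The necessary length of the interval therefore doubles at every level.

\section{Replay Buffer Capacity in Reinforcement Learning}
\label{sec:rl}

We now define the class of environments, turn the counterexample game into a member of the class, and give an RB-based algorithm for the whole class. The main theorems follow.

\subsection{Setup for Markov Decision Processes and Agents}

We consider episodic Markov decision processes (MDPs) with $A$ actions. Each episode starts at a fixed state $s_1$ and reaches a terminal state within $H$ steps. The optimal value functions are $V^*$ and $Q^*$. A policy is \emph{$\varepsilon$-optimal} if its expected total reward is at least $V^*(s_1)-\varepsilon$. The class $\cM(d,A,H)$ consists of the MDPs that satisfy two assumptions.

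\begin{assumption}
Transitions are deterministic. Each reward lies in $[0,1]$ and is drawn independently from a distribution determined by the state and action.
\end{assumption}

\begin{assumption}
There is a known feature map with $\phi(s,a)\in\mathbb{R}^d$ and $\|\phi(s,a)\|_2\le1$, vanishing at the terminal state, and an unknown $\theta^*$ with $\|\theta^*\|_2\le\sqrt d$, such that $Q^*(s,a)=\phi(s,a)^\top\theta^*$ for all $s,a$.
\end{assumption}

\begin{definition}[Agents]
An \emph{$M$-bit agent} retains at most $M$ bits between episodes. An \emph{$(N,B)$-replay agent} retains at most $N$ transitions $(s,a,s')$ and $B$ further bits. Both have unlimited memory and computation within an episode. Both have free access to the feature map, the episode number and an independent random string. The output policy is computed from what is retained after the last episode.
\end{definition}

The retained bits may hold weights, optimizer state, rewards, priorities, past policies or a learned model. A FIFO buffer with uniform sampling, as in \citet{dicastro22}, is a special case.

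\subsection{The Counterexample Game as an MDP}
\label{sec:embedding}

Take an instance $\cO$ that has a solution, and fix one solution $x^*$. Set $R=(4nL)^2$ and
\[
c_i=\frac{1}{2n\sqrt{R+2-i}},\qquad g_i(t)=1-c_it+\tfrac12(c_it)^2,\qquad i=1,\dots,R+1 .
\]
Rewards built from such truncated exponentials are due to \citet{liu23}. Partition each scope $S$ into at most $A$ nonempty \emph{groups} of size at most $\lceil w/A\rceil$. List them as $G_1(S),\dots,G_A(S)$, with repetitions if needed.

An episode has up to $R$ rounds. In round $i$ the agent writes a word $y^i$, and we put $y^0=0$. A round has three phases.
\begin{enumerate}
\item \emph{Choose.} The state shows a scope $S$. Action $a$ selects the group $G=G_a(S)$ and commits the agent to $y^i_G\ne y^{i-1}_G$. Round $1$ skips this phase and has no commitment.
\item \emph{Write.} The agent writes the $n$ bits of $y^i$ in order. Action $1$ writes $0$ and the other actions write $1$. If the chosen bit would make the commitment impossible to keep, the opposite bit is written.
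\item \emph{Submit.} All actions have the same effect. If $\cO(y^i)=\acc$ or $i=R$, the episode ends with a Bernoulli reward of mean
\begin{equation}
\label{eq:reward}
g_{i+1}\big(|y^i-x^*|\big)\prod_{k=1}^{i}g_k\big(|y^{k-1}-y^k|\big).
\end{equation}
Otherwise round $i+1$ begins and shows the scope $\cO(y^i)$.
\end{enumerate}
All other rewards are zero, and $H=R(n+2)$.

A state records the earlier words, which satisfy $y^k\ne y^{k-1}$ for $k\ge2$. It also records either a scope, or the commitment and the bits written so far. Every such record whose commitment can still be kept is a state, whether or not it is reachable. Hence the state space does not depend on $\cO$ or $x^*$.

\begin{lemma}[Exchange]
\label{lem:exchange}
Each $g_i$ is decreasing on $[0,n]$, with $e^{-c_it}\le g_i(t)\le e^{-3c_it/4}$. For $i\le R$ and words $v,x,y$, changing one bit of $y$ to agree with $x$ does not decrease $g_i(|v-y|)\,g_{i+1}(|y-x|)$.
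\end{lemma}

\begin{lemma}[Linear realizability]
\label{lem:linear}
The MDP belongs to $\cM(d,A,H)$ with
\[
d\le|\cS|\,w\,(n+1)^4\,2^{\lceil w/A\rceil},
\]
for a feature map that does not depend on $\cO$ or $x^*$.
\end{lemma}

\begin{lemma}[Rewards]
\label{lem:rewards}
Submitting a solution in round $1$ has mean reward at least $1-1/\sqrt R$. Every submit state of round $R$ has mean reward at most $e^{-2L}$.
\end{lemma}

These lemmas are proved in Appendix~\ref{app:embedding}. Lemma~\ref{lem:linear} explains the exponent $A$. A scope carries about $2^w$ possible patterns, while the features need only represent the roughly $2^{w/A}$ patterns of a group.

\subsection{Optimistic TD Fitting with an RB}

Write $Q_\theta(s,a)=\phi(s,a)^\top\theta$ and $V_\theta(s)=\max_aQ_\theta(s,a)$. For a transition with an estimated reward, $O=(s,a,\hat r,s')$, the TD error is
\[
\delta_\theta(O)=\hat r+V_\theta(s')-Q_\theta(s,a).
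\]
Algorithm~\ref{alg:replay} plays the most optimistic parameter that fits the buffer, and then stores a transition that refutes it. For accuracy $\varepsilon\in(0,1)$ and failure probability $\zeta\in(0,1)$, it uses
\begin{gather*}
\beta=\Big(\frac{\varepsilon}{6H\sqrt{d+1}}\Big)^{A},\qquad
N=\big\lceil4(d+1)^A\log(2/\beta)\big\rceil,\\
\eta=\frac{\beta}{\sqrt{2N}},\qquad
m=\Big\lceil\frac{2}{\eta^2}\ln\frac{2H(N+1)}{\zeta}\Big\rceil .
\end{gather*}
Ties are broken by a fixed rule. The algorithm stops with an arbitrary policy if no parameter is feasible or the buffer would overflow.

\begin{algorithm}[t]
\caption{Optimistic TD fitting with an RB}
\label{alg:replay}
\begin{algorithmic}[1]
\STATE Start with an empty RB of capacity $N$.
\FOR{$t=1,\dots,N+1$}
\STATE Let $\theta_t$ maximize $V_\theta(s_1)$ subject to $\|\theta\|_2\le\sqrt d$ and $|\delta_\theta(O)|\le\eta$ for all $O$ in the RB.
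\STATE Play the greedy policy of $\theta_t$ for $m$ episodes. They all follow the same path.
\STATE At each step of the path, round the $m$ rewards down to multiples of $\eta/2$ and let $\hat r$ be their average.
\STATE If $\delta_{\theta_t}(O)\ge-\varepsilon/(2H)$ for every transition $O$ of the path, return the greedy policy.
\STATE Otherwise push into the RB one transition $O_t$ with $\delta_{\theta_t}(O_t)<-\varepsilon/(2H)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Capacity Threshold}

\begin{theorem}[Sufficient capacity]
\label{thm:upper}
On every MDP in $\cM(d,A,H)$, Algorithm~\ref{alg:replay} returns an $\varepsilon$-optimal policy with probability at least $1-\zeta$, after $(2dH/\varepsilon)^{O(A)}\log(2/\zeta)$ episodes. It is an $(N,B)$-replay agent with
\[
N=O\Big(A(d+1)^A\log\frac{2dH}{\varepsilon}\Big),\qquad
B=O\Big((N+H)A\log\frac{2dH}{\varepsilon\zeta}\Big).
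\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It uses the tensor product argument of \citet{weisz21}, which \citet{weisz22} extended to this class. We include it to obtain the explicit capacity.

\begin{theorem}[Necessary memory]
\label{thm:lower}
There is an absolute constant $L_0$ with the following property. For all integers $A\ge2$, $L\ge L_0$ and $1\le M\le2^{L/2}$, there is a distribution on MDPs in $\cM(d,A,H)$, sharing one state space and feature map, with
\[
d\le L^{30}M^{1/A},\qquad H\le L^{15},
\]
such that:
\begin{enumerate}
\item[(a)] Every $M$-bit agent that plays at most $2^{L/2}$ episodes returns a $\frac12$-optimal policy with probability at most $0.1$.
\item[(b)] An agent that stores one transition per episode always returns a $0.01$-optimal policy within $L^{19}M$ episodes, in time polynomial in $L$ and $M$.
\item[(c)] Even with unlimited memory, an agent that plays at most $M$ episodes returns a $\frac12$-optimal policy with probability at most $0.1$.
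\end{enumerate}
Parts (a) and (c) remain true if the agent may replace any episode by a simulator call at an arbitrary state-action pair.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (b) and (c), these environments have sample complexity $M$ up to a factor $\mathrm{poly}(L)$. By (a), a memory of $M$ bits is too small. For $L=M^{\alpha}$ with small $\alpha$, this says that the experience of an efficient agent can barely be compressed, although an optimal action sequence has only $H$ symbols.

\begin{corollary}[Critical capacity]
\label{cor:threshold}
Fix $A\ge2$ and let $d$ be large. Consider $(N,B)$-replay agents that return a $\frac12$-optimal policy with probability at least $0.9$ on every MDP in $\cM(d,A,d)$.
\begin{enumerate}
\item[(i)] There is such an agent with $N=O(d^A\log d)$ and $B=O(d^A\log^2d)$ that uses $\mathrm{poly}(d)$ episodes.
\item[(ii)] If $N,B\le d^A/(\log d)^{60A+32}$, every such agent needs $d^{\Omega(\log d)}$ episodes.
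\item[(iii)] If $N,B\le d^{A-\delta}$ for a fixed $\delta\in(0,A)$, every such agent needs $2^{\Omega(d^{c})}$ episodes, where $c=\delta/(30A+16)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:corollary}. For $A=3$, part (iii) covers every agent that keeps a constant number of $d\times d$ matrices with $\mathrm{polylog}(d)$ bits per entry. Increasing $A$ defeats any given polynomial amount of memory.

\section{Related Work}
\label{sec:related}

\textbf{Replay buffer analysis:} Besides \citet{dicastro22}, several works study replay as a remedy for dependent data. \citet{nagaraj20} show that it speeds up SGD on Gaussian autoregressive inputs. \citet{lim24} give finite-time bounds for TD learning with replay, and \citet{nakul26} design a replay schedule that emulates independent sampling. These works compare specific algorithms. Our lower bound applies to every algorithm with bounded memory.

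\textbf{RL with little memory:} \citet{chen26} attain the minimax sample complexity for tabular MDPs with a simulator, up to logarithmic factors, using memory nearly linear in the number of state-action pairs. \citet{zanette22} give a streaming form of Q-learning under a Bellman closure condition on the features. Corollary~\ref{cor:threshold} shows that, if only $Q^*$ is assumed to be linear, no single polynomial memory bound works for all constant $A$.

\textbf{Linearly realizable value functions:} When rewards are also deterministic and are observed exactly, \citet{wen13} learn with a number of suboptimal episodes linear in the dimension. Algorithm~\ref{alg:replay} shares their use of optimism over stored constraints. \citet{weisz22} prove an exponential sample lower bound when $A$ is polynomial in $d$ and $H$. For constant $A$, \citet{kane22} and \citet{liu23} prove conditional running time lower bounds by reduction from satisfiability.

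Section~\ref{sec:embedding} builds on these last three papers. The rounds with a product reward come from \citet{weisz22}, the use of violated clauses to force movement from \citet{kane22}, and the idea of Lemma~\ref{lem:exchange} from \citet{liu23}. In their reductions the formula is given and has three literals per clause. Here it is hidden and revealed in a prescribed order, and its wide clauses are split into groups. This yields an unconditional bound with the exact exponent.

\textbf{Memory lower bounds:} \citet{raz16} proved that learning parities requires quadratic memory or exponentially many samples, and \citet{garg21} raised the memory bound for noisy parities. \citet{chen22} give memory bounds for continual learning. For linear regression \citep{sharan19,openai26} and convex optimization \citep{marsden22,blanchard24}, the bounds concern memory that is at most about quadratic in the dimension. We know of no earlier superquadratic memory threshold for RL with linear features.

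Our proof uses the interval method of \citet{borodin82}. Applying it recursively over levels is close in spirit to \citet{blanchard24} and to memory-bound proofs of work \citep{dwork05}. The use of an expander to obtain high independence from a small table goes back to \citet{siegel04}. The counterexample game is a form of learning from equivalence queries \citep{angluin88}.

\section{Conclusions}
\label{sec:conclusions}

We determined, up to logarithmic factors, the buffer capacity needed for sample-efficient RL with deterministic transitions, a fixed number of actions and a linear $Q^*$. It is $d^A$, and falling short by any power of $d$ makes the sample complexity exponential. Apart from de-correlating data, an RB can thus hold information that no much smaller summary can replace.

The result is a worst-case statement about constructed environments. Two directions remain open.
\begin{enumerate}
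\item \textbf{Gradient-based replay.} Algorithm~\ref{alg:replay} solves a nonconvex problem, and no polynomial-time agent handles the whole class unless $\mathrm{NP}=\mathrm{RP}$ \citep{kane22}. The efficient agent of Theorem~\ref{thm:lower}(b) is specific to our environments. We do not know whether gradient updates on uniform mini-batches can exhibit the same separation.
\item \textbf{Bits versus transitions.} The threshold is tight when measured in transitions. In a general environment, storing a transition through its features takes about $d$ numbers. Whether about $d^{A+1}$ bits are ever necessary is open.
\end{enumerate}

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{sec:lock}}

\subsection{Proof of Lemma~\ref{lem:expansion}}
\label{app:expansion}

\begin{proof}
Put $q=2L\mu$, so that $\lambda=2Lq$. We choose $f$ one level at a time so that every set $U$ of at most $K$ prefixes of length $\ell$ satisfies
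\begin{equation}
\label{eq:registers}
\sum_{j=1}^\lambda|h_j(U)|\ge(\lambda-\ell q)|U| .
\end{equation}
This is clear for $\ell=0$. Suppose it holds for $\ell-1$. Let $U$ consist of $k\le K$ prefixes of length $\ell$, and put $U_z=\{u:uz\in U\}$. The number of distinct edges of $U$ is
\begin{equation}
\label{eq:edges}
\sum_z\sum_{j=1}^\lambda|h_j(U_z)|\ge\big(\lambda-(\ell-1)q\big)k\ge\lambda k/2 .
\end{equation}
This is the claim of the lemma at level $\ell$. It remains to secure \eqref{eq:registers}.

Choose the values of $f$ on level $\ell$ independently and uniformly. Reveal them on the at most $\lambda k$ distinct edges of $U$, one at a time. Call an edge a \emph{collision} if its value equals that of an earlier edge with the same index $j$. Given the past, this has probability at most $k/2^\nu\le1/(16L)$. The probability of at least $qk$ collisions is therefore at most
\[
\binom{\lambda k}{qk}(16L)^{-qk}\le\Big(\frac{e\lambda}{16Lq}\Big)^{qk}=(e/8)^{qk}\le2^{-qk}.
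\]
There are at most $2^{L\mu k}=2^{qk/2}$ sets $U$ of size $k$, and $\sum_{k\ge1}2^{-qk/2}<1$. So some choice of $f$ on level $\ell$ gives fewer than $q|U|$ collisions for every nonempty $U$ of size at most $K$. The left side of \eqref{eq:registers} is the number of distinct edges minus the number of collisions. Hence \eqref{eq:edges} implies \eqref{eq:registers}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:solvable}}
\label{app:solvable}

\begin{proof}
Since $p\le1/2$, a nonempty prefix is free with probability $(1-p)^\lambda\ge4^{-p\lambda}=2^{-32}$. The $2^\mu\ge2^{40}L^2$ one-digit extensions of a prefix have disjoint sets of edges. The probability that none is free is thus at most $e^{-256L^2}$. There are at most $2^{L\mu}\le2^{5L^2}$ prefixes of length less than $L$. A union bound proves the first claim.

The learner keeps the list of blocked edges it has been shown. It chooses $z_1,\dots,z_L$ in order, each time taking the first digit for which the extended prefix has no edge on the list. Regularity guarantees that such a digit exists. It fills in the registers correctly and submits the word. Each rejection reveals a blocked edge that was not on the list, and there are $L\lambda2^{\mu+\nu}$ edges. Each query takes at most $L\lambda2^\mu$ lookups in the list and in the table of $f$.
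\end{proof}

\subsection{Proof of Theorem~\ref{thm:lock}}
\label{app:lock}

\begin{proof}
By fixing the random string, we may assume that the learner is deterministic.

Consider a query with correct registers and digits $z_1,\dots,z_L$. We say that it \emph{tests} the prefix $z_1\cdots z_\ell$ if the oracle examines at least one edge of level $\ell$. It \emph{passes} this prefix if it tests it and the prefix is free. Queries with incorrect registers test nothing, and their answers do not depend on the secret.

A query that tests its prefix of length $\ell<L$ passes its prefix of length $\ell+1$. Distinct prefixes have distinct extensions. So, in any time interval,
\begin{equation}
\label{eq:tree}
\#\{\text{distinct passed prefixes of length }\ell+1\}\ \ge\ \#\{\text{distinct tested prefixes of length }\ell\}.
\end{equation}

\emph{Step 1: a fixed starting state.} Fix a time $t$, a state $\sigma$, a level $\ell$ and an integer $1\le k\le K$. Run the learner from state $\sigma$, beginning with query number $t$. Let $E(t,\sigma,\ell,k)$ be the event that, at some moment, this run has passed at least $k$ distinct prefixes of length $\ell$ and has tested fewer than $2k$. We claim that
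\begin{equation}
\label{eq:bad}
\Pr[E(t,\sigma,\ell,k)]\le e^{-4k}.
\end{equation}

Condition on the blocked edges of all other levels. Reveal the status of an edge of level $\ell$ when the oracle first examines it in this run. The next edge to be revealed is determined by the statuses revealed so far. Hence the revealed statuses are independent Bernoulli$(p)$ variables. If the run ends, extend them to an infinite independent sequence.

A passed prefix reveals no blocked edge. Any other tested prefix reveals at most one, because repeated tests of it stop at the same edge. At the moment specified by the event, fewer than $k$ blocked edges have therefore been revealed. By Lemma~\ref{lem:expansion}, at least $\lambda k/2$ edges have been revealed. So the number $X$ of blocked edges among the first $\lambda k/2$ statuses is less than $k$. The variable $X$ is binomial with mean $8k$, and the Chernoff bound gives
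\[
\Pr[X\le k]\le e^{-8k}(8e)^k\le e^{-4k}.
\]
This proves \eqref{eq:bad}.

\emph{Step 2: from one prefix to $K$ prefixes.} Write $K=2^\kappa$, where $\kappa\le L-1$, and let $\sigma_1$ be the initial state. By \eqref{eq:bad}, the events $E(1,\sigma_1,\ell,2^{\ell-1})$ for $\ell\in[\kappa]$ have total probability at most $\sum_{k\ge1}e^{-4k}<0.019$. Suppose that none occurs and that the learner wins.

The winning query passes a prefix of length $1$. If the run passes $2^{\ell-1}$ distinct prefixes of length $\ell\le\kappa$, then it tests at least $2^\ell$ of them. By \eqref{eq:tree}, it passes at least $2^\ell$ distinct prefixes of length $\ell+1$. By induction, it passes $K$ distinct prefixes of length $\kappa+1$. This takes at least $K$ queries. We have not used the memory bound, so the second statement of the theorem follows.

\emph{Step 3: all intervals at once.} Now let the learner have $K$ bits and make fewer than $2^{L-1}$ queries. Since $10\le L\le K$, the probability that $E(t,\sigma,\ell,K)$ occurs for some $t,\sigma,\ell$ is at most
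\[
2^{L}\cdot2^K\cdot L\cdot e^{-4K}\le2^{3K}e^{-4K}<0.001 .
\]
Suppose that none of these events occurs either. The union covers every state, so it covers the actual state at each time, however that state depends on the secret.

Call an interval of the actual run \emph{$\ell$-rich} if it passes at least $K$ distinct prefixes of length $\ell$. For $\ell<L$, an $\ell$-rich interval tests at least $2K$ distinct prefixes of length $\ell$. By \eqref{eq:tree}, it passes at least $2K$ distinct prefixes of length $\ell+1$. Cut it just after the $K$th of these is first passed. Both parts are $(\ell+1)$-rich.

By Step 2, a winning run is $(\kappa+1)$-rich. It therefore contains $2^{L-\kappa-1}$ disjoint $L$-rich intervals, each with at least $K$ queries. This makes $2^{L-1}$ queries in total, a contradiction. So the learner wins with probability at most $0.019+0.001$.
\end{proof}

\section{Proofs for Section~\ref{sec:embedding}}
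\label{app:embedding}

\subsection{Proof of Lemma~\ref{lem:exchange}}

\begin{proof}
For $t\in[0,n]$ put $u=c_it\in[0,\frac12]$. Then $g_i(t)\ge\frac12$, and
\begin{equation}
\label{eq:slope}
-\frac{d}{dt}\ln g_i(t)=c_i\Big(1-\frac{u^2/2}{g_i(t)}\Big)\in\big[\,c_i(1-n^2c_i^2),\ c_i\,\big].
\end{equation}
Since $n^2c_i^2\le\frac14$ and $g_i(0)=1$, the first claim follows.

For $i\le R$ put $k=R+2-i\ge2$. Then
\[
\frac{c_i}{c_{i+1}}=\sqrt{1-\frac1k}\le1-\frac1{2k}\le1-\frac1{4(k-1)}=1-n^2c_{i+1}^2 .
\]
The change of bit decreases $|y-x|$ by one. By \eqref{eq:slope}, this multiplies $g_{i+1}(|y-x|)$ by at least $\exp\big(c_{i+1}(1-n^2c_{i+1}^2)\big)\ge e^{c_i}$. The change increases $|v-y|$ by at most one, which multiplies $g_i(|v-y|)$ by at least $e^{-c_i}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}

\begin{proof}
Let $s$ be a write or submit state of round $i$. Let $\cY(s)$ be the nonempty set of words that extend the written bits and keep the commitment. For $x\in\{0,1\}^n$ define
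\[
\Gamma(s)=\prod_{k=1}^{i-1}g_k\big(|y^{k-1}-y^k|\big),\qquad
\Phi_s(x)=\Gamma(s)\max_{y\in\cY(s)}g_i\big(|y^{i-1}-y|\big)\,g_{i+1}\big(|y-x|\big).
\]
The function $\Phi_s$ takes values in $[0,1]$ and does not depend on $\cO$ or $x^*$.

\emph{Step 1: $V^*(s)=\Phi_s(x^*)$.} We use backward induction.

At a submit state that ends the episode, the claim is \eqref{eq:reward}. At a write state, $\cY(s)$ is the union of the sets $\cY(s')$ over the successors $s'$, so $\Phi_s=\max_{s'}\Phi_{s'}$.

It remains to treat a submit state $s$ with $i<R$ and $\cO(y^i)=S\in\cS$. Let $s_a$ be the write state reached by choosing $G_a(S)$ at the start of the next round. By induction, $V^*(s)=\max_a\Phi_{s_a}(x^*)$. By Lemma~\ref{lem:exchange}, the word $y=x^*$ maximizes $g_{i+1}(|y^i-y|)\,g_{i+2}(|y-x^*|)$ over all words. Hence
\[
\Phi_{s_a}(x^*)\le\Gamma(s_a)\,g_{i+1}\big(|y^i-x^*|\big)=\Phi_s(x^*),
\]
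with equality if $x^*\in\cY(s_a)$. By \eqref{eq:sound}, $x^*$ differs from $y^i$ on $S$, and so on some group $G_a(S)$. For that action $x^*\in\cY(s_a)$, which completes the induction.

For a nonterminal pair $(s,a)$, let $s^+=s$ if $s$ is a submit state, and let $s^+$ be the successor of $(s,a)$ otherwise. Then $s^+$ is a write or submit state that does not depend on $\cO$ or $x^*$, and
\begin{equation}
\label{eq:q}
Q^*(s,a)=\Phi_{s^+}(x^*).
\end{equation}
This also holds at unreachable states.

\emph{Step 2: the form of $\Phi_s$.} Let $\hat y$ consist of the written bits, completed by the bits of $x$. Put
\[
\rho_1=|y^{i-1}-\hat y|,\qquad \rho_2=|\hat y-x| .
\]
Both are affine functions of the bits of $x$. Let $G$ be the committed group, and let $I(x)$ be the indicator that $\hat y_G=y^{i-1}_G$. It depends only on $x_G$. In round $1$ put $I=0$.

If $I=0$, then $\hat y\in\cY(s)$, and it is a maximizer by Lemma~\ref{lem:exchange}.

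If $I=1$, then each $y\in\cY(s)$ differs from $y^{i-1}$ at some unwritten position $j\in G$, and $x_j=y^{i-1}_j$. Change all other unwritten bits of $y$ to agree with $x$. This keeps $y$ in $\cY(s)$ and does not decrease the objective. The result is $\hat y$ with bit $j$ flipped, and its two distances are $\rho_1+1$ and $\rho_2+1$. Therefore
\begin{equation}
\label{eq:form}
\Phi_s(x)=\Gamma(s)\Big[(1-I)\,g_i(\rho_1)\,g_{i+1}(\rho_2)+I\,g_i(\rho_1+1)\,g_{i+1}(\rho_2+1)\Big].
\end{equation}
Each of the two terms is a function of $x_G$ times a polynomial of degree at most $4$ in $x$.

\emph{Step 3: the features.} For $W\subseteq[n]$ let $\chi_W(x)=\prod_{j\in W}(-1)^{x_j}$. Let $\cW$ be the family of sets $W$ with $|W\setminus G|\le4$ for some group $G$. By \eqref{eq:form}, the Fourier expansion of every $\Phi_s$ is supported on $\cW$. There are at most $|\cS|w$ distinct groups, so
\[
d:=|\cW|\le|\cS|\,w\,(n+1)^4\,2^{\lceil w/A\rceil}.
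\]
Let $\phi(s,a)$ be the vector of Fourier coefficients of $\Phi_{s^+}$, and let $\theta^*=(\chi_W(x^*))_{W\in\cW}$. Then \eqref{eq:q} reads $Q^*(s,a)=\phi(s,a)^\top\theta^*$. We have $\|\theta^*\|_2=\sqrt d$, and Parseval's identity gives $\|\phi(s,a)\|_2\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rewards}}

\begin{proof}
By Lemma~\ref{lem:exchange}, in round $1$ the mean \eqref{eq:reward} is at least $e^{-n(c_1+c_2)}\ge1-1/\sqrt R$.

At a submit state of round $R$ we have $|y^{k-1}-y^k|\ge1$ for $2\le k\le R$. Moreover,
\[
\sum_{k=2}^Rc_k=\frac1{2n}\sum_{j=2}^R\frac1{\sqrt j}\ge\frac{\sqrt R-\sqrt2}{n}\ge3L .
\]
By Lemma~\ref{lem:exchange}, the mean is at most $e^{-9L/4}\le e^{-2L}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}: Sufficient Capacity}
\label{app:upper}

\begin{proof}
Given the past, the path of an iteration is fixed. Apply Hoeffding's inequality to each of the at most $H(N+1)$ averages, and add the rounding error. With probability at least $1-\zeta$, every $\hat r$ is within $\eta$ of the true mean reward. We work on this event. By the Bellman equation, $\theta^*$ is then always feasible, so $V_{\theta_t}(s_1)\ge V^*(s_1)$.

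\emph{The returned policy is $\varepsilon$-optimal.} Along the greedy path, the TD errors sum to $\sum\hat r-V_{\theta_t}(s_1)$. If the algorithm returns, the value of its policy is therefore at least
\[
\sum\hat r-H\eta\ \ge\ V_{\theta_t}(s_1)-\varepsilon/2-H\eta\ \ge\ V^*(s_1)-\varepsilon .
\]

\emph{The buffer does not overflow.} Suppose that all $N+1$ iterations find a violating transition $O_t=(\bar s_t,\bar a_t,\hat r_t,\bar s_t')$. Define vectors in $\mathbb{R}^{d+1}$, each of norm at most one, by
\[
v_{t,a}=\tfrac13\big(\phi(\bar s_t,\bar a_t)-\phi(\bar s'_t,a),\,-\hat r_t\big),\qquad
u_t=\frac{(\theta_t,1)}{\sqrt{d+1}} .
\]
Then $\min_av_{i,a}^\top u_t=-\delta_{\theta_t}(O_i)/(3\sqrt{d+1})$. Let $D=(d+1)^A$, and put
\[
P_t=v_{t,1}\otimes\dots\otimes v_{t,A},\qquad X_t=u_t^{\otimes A}.
\]
These lie in the unit ball of $\mathbb{R}^D$, and $P_i^\top X_t=\prod_av_{i,a}^\top u_t$. For $i=t$, every factor exceeds $\varepsilon/(6H\sqrt{d+1})$. For $i<t$, feasibility of $\theta_t$ makes one factor at most $\eta$ in absolute value. Hence
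\[
P_t^\top X_t\ge\beta,\qquad |P_i^\top X_t|\le\eta\quad(i<t).
\]

Let $\Lambda_t=\frac{\beta^2}{2}I+\sum_{i<t}P_iP_i^\top$. For $t\le N+1$ we have $X_t^\top\Lambda_tX_t\le\beta^2/2+N\eta^2=\beta^2$. By the Cauchy--Schwarz inequality, $P_t^\top\Lambda_t^{-1}P_t\ge1$, and so $\det\Lambda_{t+1}\ge2\det\Lambda_t$.

Put $\xi=(N+1)/D$. Bounding $\det\Lambda_{N+2}$ by $(\operatorname{tr}\Lambda_{N+2}/D)^D$ gives
\[
2^\xi\le1+\frac{2\xi}{\beta^2}\le\frac{2(1+\xi)}{\beta^2}\le\frac{4\cdot2^{\xi/2}}{\beta^2}.
\]
Thus $N+1\le4D\log(2/\beta)\le N$, a contradiction.

\emph{Resources.} There are at most $(N+1)m$ episodes. Besides the buffer, the agent keeps a reward sum for each stored transition and for each step of the current path. Each sum takes $O(\log(m/\eta))$ bits. The parameter $\theta_t$ is recomputed from the buffer in every episode. Substituting the parameter values gives the stated bounds.
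\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: Necessary Memory}
\label{app:lower}

\begin{proof}
Let $K$ be the smallest power of two that is at least $L^{12}M$. For large $L$ we have $L\le K\le2^{L-1}$. Draw the lock with parameters $L,K$, conditioned on being regular. By Lemma~\ref{lem:solvable} it has a solution. Let $x^*$ be the lexicographically first one, and form the MDP of Section~\ref{sec:embedding}.

\emph{Sizes.} We have $\mu=O(\log L)$, $2^\mu\le2^{41}L^2$ and $2^\nu\le64L^{13}M$. For large $L$, it follows that $\nu\le L$ and
\[
n\le5L^4\mu,\qquad w\le2L,\qquad 2^w\le L^{16}M,\qquad R\le L^{11},\qquad H=O(L^{14}\mu^3)\le L^{15}.
\]
Since $A\ge2$, we have $2^{\lceil w/A\rceil}\le2L^8M^{1/A}$. Lemma~\ref{lem:linear} now gives
\[
d\le2n\cdot2L\cdot(n+1)^4\cdot2L^8M^{1/A}=O(L^{29}\mu^5)\,M^{1/A}\le L^{30}M^{1/A}.
\]

\emph{Part (b).} Run the learner of Lemma~\ref{lem:solvable}, making one query in the first round of each episode and acting arbitrarily afterwards. The submit transition of that round shows the word and the returned scope, and hence the blocked edge. The number of episodes is at most $L\lambda2^{\mu+\nu}+1\le L^{19}M$. Return the policy that writes the solution in round $1$. By Lemma~\ref{lem:rewards} its value is at least $0.99$, while $V^*(s_1)\le1$.

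\emph{Part (a).} Let an $M$-bit agent play $T\le2^{L/2}$ episodes. Append one episode in which it runs its output policy.

We simulate this agent by a learner for the lock. The features, and all transitions other than submissions, are public. At each submission the learner queries the oracle, and at the end of round $R$ it reports the reward $0$. Until a win, each episode makes exactly $R$ queries.

The learner's state consists of the agent's $M$ bits at the start of the episode and the answers received since then. This takes at most $M+R\log(2n)\le K$ bits. The learner makes at most $(T+1)R<2^{L-1}$ queries. By Theorem~\ref{thm:lock} and Lemma~\ref{lem:solvable}, it wins with probability at most $0.02/0.999$ conditionally on regularity.

The simulation agrees with the real interaction until the agent submits a solution or receives a nonzero reward in round $R$. By Lemma~\ref{lem:rewards}, the latter has probability at most $(T+1)e^{-2L}$ on every instance. So the real agent submits a solution with probability at most $0.03$.

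Since $V^*(s_1)\ge0.99$, a $\frac12$-optimal policy has value at least $0.49$. By Lemma~\ref{lem:rewards}, it submits a solution with probability at least $0.49-e^{-2L}\ge0.48$. The agent therefore returns such a policy with probability at most $0.03/0.48<0.1$.

\emph{Part (c).} The same simulation makes at most $(M+1)R<K$ queries. Apply the second statement of Theorem~\ref{thm:lock}.

\emph{Simulator calls.} A call needs at most one oracle query, and we pad it to $R$ queries by repeating a fixed word with incorrect registers. Unless the call submits a solution, its mean reward is at most $e^{-2L}$. Indeed, Lemma~\ref{lem:rewards} covers every submit state of round $R$, reachable or not. The argument is otherwise unchanged.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:threshold}}
\label{app:corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:upper} with $H=d$, $\varepsilon=\frac12$ and $\zeta=0.1$.

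Take $L=\lfloor\log^2d\rfloor$ for (ii) and $L=\lfloor d^c\rfloor$ for (iii). In both cases $N,B\le d^A/L^{30A+16}$. Put $M=\lfloor(d/L^{30})^A\rfloor$. For large $d$ we have $L\ge L_0$, $L^{30}\le d$ and $1\le M\le2^{L/2}$. After padding the features with zeros, the MDPs of Theorem~\ref{thm:lower} lie in $\cM(d,A,d)$.

A transition of these MDPs can be written with $O(Rn)=O(L^{15})$ bits. On them, an $(N,B)$-replay agent therefore retains at most $O(L^{15})N+B\le M$ bits. By Theorem~\ref{thm:lower}(a), it needs more than $2^{L/2}$ episodes.
\end{proof}

\end{document}
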